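# A Lewy–Stampacchia inequality and mesh-independent power penalty rates for non-monotone elliptic schemes on quasi-uniform meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power penalty method for discrete double obstacle problems whose matrix need not be an M-matrix. The matrix comes from a locally coercive second-order scheme on a sufficiently fine quasi-uniform mesh of a Lipschitz domain. The data are bounded, and the obstacles are separated from the boundary values. We prove the maximum-norm error bound $C(M/\lambda)^k$, with $C$ and $M$ independent of the mesh size, the penalty parameter $\lambda$ and the power $k$. In every dimension it suffices that the obstacles be envelopes of grid functions with bounded residual. In dimensions one and two a one-sided bound on the residuals also suffices. In every higher dimension that one-sided condition does not even imply mesh-uniform convergence. The main step is a pointwise Lewy–Stampacchia inequality that needs no sign condition on the matrix entries.

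## 1. Introduction

This paper concerns the following problem.

**Problem 1.** *Given $A\in\mathbb R^{N\times N}$ and $b,f,g\in\mathbb R^N$ with $f<g$, find $x^*\in\mathbb R^N$ such that, componentwise,*
$$\max\{\min\{Ax^*-b,\ x^*-f\},\ x^*-g\}=0 .$$

In terms of the multiplier $r=Ax^*-b$, this means
$$f\le x^*\le g,\qquad r_i>0\Rightarrow x_i^*=f_i,\qquad r_i<0\Rightarrow x_i^*=g_i. \tag{1}$$

Zhang, Yang and Wang [15] approximate $x^*$ by the solution $x_\lambda$ of a power penalty equation (Problem 2 below). Their main result, Theorem 3.2 of [15], is
$$\|x^*-x_\lambda\|_\infty\le C\lambda^{-k}\qquad\text{for large }\lambda, \tag{2}$$
when $A$ is an irreducibly diagonally dominant M-matrix. The constant is not controlled as the mesh is refined.

Related work includes a power penalty method for bounded nonlinear complementarity problems of fixed size [12], and estimates in integral norms for continuous problems [13, 16]. Maximum-norm estimates for linear penalties appear in [4, 10, 14]. They rely on comparison principles.

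The M-matrix hypothesis excludes high-order central differences, the usual stencil for mixed derivatives, and finite elements on general meshes. For such schemes, uniformity in the mesh requires more than stability. The best constant in (2) is at least $\|r\|_\infty^k$ (Proposition 1), so $r$ must be bounded pointwise. For M-matrices the signs of the entries give the discrete Lewy–Stampacchia inequality (cf. [5]),
$$-[Ag-b]_-\le r\le [Af-b]_+,\qquad [t]_\pm=\max\{\pm t,0\}. \tag{3}$$
Without those signs, the immediate bound on a mesh of size $h$ is only $r=O(h^{-2})$.

We prove the following results for the schemes of assumption (E) below and for small $h$.

- The multiplier is bounded pointwise by a constant times any slowly varying majorant of the obstacle residuals (Theorem 3.1). In general the majorant must bound absolute values. In dimensions $d\le2$ it need only bound the one-sided quantities in (3).
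- For bounded data, with such residuals bounded and with obstacles separated from the boundary values, $\|x^*-x_\lambda\|_\infty\le C(M/\lambda)^k$ for all $\lambda,k>0$. The constants do not depend on $h$, $\lambda$ or $k$ (Theorem 3.2).
- The one-sided version is false for every $d\ge3$, and the separation condition cannot be dropped (Examples 2 and 3).

To our knowledge these results are new for non-monotone schemes.

The auxiliary estimates have several precedents. Lemma 2.5 is a weak maximum principle of the kind proved by Schatz [11] for polygons and by Leykekhman and Li [6] for convex polyhedra. Leykekhman and Pruitt [7] proved a Harnack inequality and interior positivity of the Green function for planar linear elements. Diening, Scharle and Süli [2] proved discrete Hölder estimates under a nonobtuseness condition. We also use the compactness method of Avellaneda and Lin [1], the div–curl argument of Murat and Tartar [9], and Maz'ya's idea of weighted positivity [8]. All discrete statements are proved here in the form needed.

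Section 2 treats the penalized problem and reduces its error to the multiplier. Section 3 proves the two theorems. Section 4 contains examples, and Section 5 concludes.

We now state the assumption on $A$. Let $G\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\Lambda\ge3$, and let $0<h<1$. Lengths are measured in units of $h$, so the node $i$ represents the physical point $hi$. For a function $u$ on a node set $X\subset\mathbb R^d$, put
$$Du_i=\max\{|u_j-u_i|:\ j\in X,\ |j-i|\le\Lambda\}.$$

**(E1)** Distinct nodes are at least $1/\Lambda$ apart, and every point of $\mathbb R^d$ is within distance $1$ of a node.

**(E2)** There are bilinear forms $a_i$, $i\in X$, not necessarily symmetric, such that
$$|a_i(u,v)|\le\Lambda\,Du_i\,Dv_i,\qquad a_i(u,u)\ge0,$$
$$|u_j-u_i|^2\le\Lambda\sum_{|l-i|\le\Lambda}a_l(u,u)\quad\text{whenever }|i-j|\le3 .$$

**(E3)** There are a linear operator $\mathcal B$ and a function $c$ with $|(\mathcal Bu)_i|\le\Lambda h\,Du_i$ and $0\le c_i\le\Lambda h^2$.

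Put $a=\sum_ia_i$, and define $\mathcal L$ and $\mathcal A$ by
$$\langle\mathcal Lu,v\rangle=a(u,v)+\langle\mathcal Bu,v\rangle,\qquad \mathcal A=h^{-2}(\mathcal L+c).$$

**Assumption (E).** Conditions (E1)–(E3) hold, and $A$ is the principal submatrix of $\mathcal A$ indexed by $\Omega=\{i\in X: hi\in G\}$. The objects $X,a_i,\mathcal B,c$ are $L\mathbb Z^d$-periodic for some $L\ge(1+\operatorname{diam}G)/h$.

Periodicity only prescribes how the scheme is continued outside $G$, and no constant depends on $L$. Example 1 verifies (E) for standard schemes. Vectors indexed by $\Omega$ are extended periodically, with value zero at all other nodes. Pairings and sums run over $X$ when the summand has finite support, and over one period when it is periodic.

## 2. Penalty approach

The penalized problem of [15] is the following.

**Problem 2.** *Given $\lambda,k>0$, find $x_\lambda\in\mathbb R^N$ such that*
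$$Ax_\lambda-b-\lambda[x_\lambda-f]_-^{1/k}+\lambda[x_\lambda-g]_+^{1/k}=0 .$$

Here and in Section 3.1, constants depend only on $d$ and $\Lambda$ unless stated otherwise. We assume $h\le h_1$, where $h_1=h_1(d,\Lambda)$ will be decreased finitely many times.

The operator $\mathcal L$ has range at most $2\Lambda$ and annihilates constants. Any two nodes can be joined by steps of length at most $3$ that stay within distance $1$ of the segment between them. Hence
$$(Du_i)^2\le C\sum_{|j-i|\le3\Lambda}a_j(u,u),\qquad |(\mathcal Lu)_i|\le C\sum_{|j-i|\le\Lambda}Du_j. \tag{4}$$
Up to an additive constant, $\chi u=\chi_iu+u_i\chi+(\chi-\chi_i)(u-u_i)$. Therefore
$$|a_i(u,\chi u)-\chi_ia_i(u,u)-u_ia_i(u,\chi)|\le\Lambda\,D\chi_i\,(Du_i)^2. \tag{5}$$

We begin with two inequalities for slowly varying weights.

**Lemma 2.1.** *There are $\eta\in(0,1/4]$ and $c_0,C>0$ with the following property. Let $w>0$ be periodic, with $w_j\le(1+\eta)w_i$ for $|i-j|\le3\Lambda$. Then, for periodic $u$ and finitely supported $\chi$,*
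$$\langle\mathcal L(u^2),w\rangle\le2\langle\mathcal Lu,wu\rangle-c_0\sum_i w_i(Du_i)^2, \tag{6}$$
$$\langle\mathcal L^\top w,\chi^2/w\rangle\le C\sum_i\big((D\chi_i)^2+h\chi_i^2\big). \tag{7}$$

*Proof.* Put $\psi_i=Dw_i/w_i\le\eta$. Use (5) and the identity $u^2=2u_iu+(u-u_i)^2-u_i^2$ to obtain
$$2\langle\mathcal Lu,wu\rangle-\langle\mathcal L(u^2),w\rangle\ge2\sum w_ia_i(u,u)-\Lambda(3\eta+h)\sum w_i(Du_i)^2 .$$
By (4), this gives (6) when $\eta$ and $h$ are small.

For $v=\chi^2/w$ we have
$$v_j-v_i=-\chi_i^2\frac{w_j-w_i}{w_i^2}+\chi_i^2\frac{(w_j-w_i)^2}{w_i^2w_j}+\frac{\chi_j^2-\chi_i^2}{w_j}.$$
It follows that $w_i|(\mathcal Bv)_i|\le Ch(\chi_i^2+(D\chi_i)^2)$ and
$$a_i(v,w)\le-\chi_i^2w_i^{-2}a_i(w,w)+2\Lambda\psi_i\big(\chi_i^2\psi_i^2+2|\chi_i|D\chi_i+(D\chi_i)^2\big).$$
From (4) and $\chi_i^2\le2\chi_j^2+2|\chi_i-\chi_j|^2$ we also get
$$\sum\chi_i^2\psi_i^2\le C\sum\chi_i^2w_i^{-2}a_i(w,w)+C\sum(D\chi_i)^2 .$$
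Now $\langle\mathcal L^\top w,v\rangle=a(v,w)+\langle\mathcal Bv,w\rangle$. Summing and applying Young's inequality proves (7) for small $\eta$. □

To construct such weights we use three classical facts [3, Chapter 8]. Let $B_t(o)$ be the open ball of radius $t$ about $o$, and write $B_t=B_t(0)$. Let $\mathsf M$ be a bounded, measurable, symmetric, uniformly positive definite matrix field, and let $U\in H^1_{\rm loc}(B_1)$. The constants $C,\alpha>0$ below depend on $d$ and the ellipticity bounds.

- **(R1)** If $\operatorname{div}(\mathsf M\nabla U)=0$, then $\operatorname{osc}_{B_t}U\le Ct^\alpha\|U\|_{L^2(B_1)}$ for $t\le1/4$. If $U\ge0$, the norm may be replaced by $U(0)$.
- **(R2)** A continuous weak supersolution that attains its infimum in $B_1$ is constant.
- **(R3)** Suppose that $U$ vanishes on one side of a Lipschitz graph through $0$ and solves the homogeneous equation on the other. Then $|U(\xi)|\le C|\xi|^\alpha\|U\|_{L^2(B_1)}$ for $|\xi|\le1/4$. Here $C$ and $\alpha$ also depend on the Lipschitz constant.

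Call $u$ an *$(s,\delta)$-solution with source $\phi$* in a ball of radius $s$ if, for all $v$ supported in that ball,
$$|a(u,v)-s^{-2}\langle\phi,v\rangle|\le\frac\delta s\sum_i(Dv_i+|v_i|Du_i). \tag{8}$$
Let $\mathrm{vol}_i$ be the volume of the Voronoi cell of $i$. By (E1), these volumes lie between two positive constants. Write $\bar u(\xi)=u_i$ when $s\xi$ lies in the cell of $i$.

**Lemma 2.2.** *Consider a sequence of node sets and forms satisfying (E1) and (E2) with the same $\Lambda$. Let $u_n$ be $(s_n,\delta_n)$-solutions in $B_{s_n}$ with uniformly bounded sources $\phi_n$. Suppose that $s_n\to\infty$, $\delta_n\to0$, and $s_n^{-d}\sum_{B_{s_n}}u_n^2$ is bounded.*

*Then a subsequence of $\bar u_n$ converges locally uniformly in $B_1$ to a continuous $U\in H^1_{\rm loc}(B_1)$ satisfying*
$$-\operatorname{div}(\mathsf M\nabla U)=\Phi .$$
*Here $\Phi$ is the weak-star limit of $\overline{\phi_n/\mathrm{vol}}$, and the ellipticity bounds of $\mathsf M$ depend only on $d$ and $\Lambda$.*

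*Proof.* We omit $n$. Constants in $O(\cdot)$ may depend on the sequence and the test functions. Smooth functions on $B_1$ are evaluated at $i/s$.

*Step 1: energy estimate.* Take $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$, and put $\mathcal E=\sum\zeta_i^2(Du_i)^2$. We have
$$D(\zeta^2)_i=O(\zeta_i/s+s^{-2}),\qquad Du_i\le2\max_{|j-i|\le\Lambda}|u_j|.$$
Thus (4), (5) and the Cauchy–Schwarz inequality give
$$\mathcal E\le C\sum\zeta_i^2a_i(u,u)+O(s^{d-2})\le Ca(u,\zeta^2u)+O\big(s^{d-2}+(s^{d-2}\mathcal E)^{1/2}\big).$$
By (8), $a(u,\zeta^2u)$ is bounded above by an error term of the same form. Hence $\mathcal E=O(s^{d-2})$.

Let $\tilde u$ be the mollification of $\bar u$ at radius $1/s$. Then $|\tilde u-\bar u|\le\overline{Du}$ and $|\nabla\tilde u|\le Cs\overline{Du}$. Along a subsequence, $\tilde u\rightharpoonup U$ in $H^1_{\rm loc}$ and $\bar u\to U$ in $L^2_{\rm loc}$.

With $\xi_1,\dots,\xi_d$ the coordinate functions on $X$, define the flux
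$$\sigma_i=\frac{s}{\mathrm{vol}_i}\big(a_i(u,\xi_1),\dots,a_i(u,\xi_d)\big).$$
Since $|\sigma_i|\le CsDu_i$, we may also assume $\bar\sigma\rightharpoonup\Sigma$ in $L^2_{\rm loc}$.

*Step 2: the limit equation.* For $\chi\in C_c^\infty(B_1)$, Taylor's formula gives
$$a_i(u,\chi)=s^{-2}\mathrm{vol}_i\,\sigma_i\cdot\nabla\chi(i/s)+O(s^{-2}Du_i).$$
Taking $v=\chi$ in (8) yields $-\operatorname{div}\Sigma=\Phi$. Taking $v=\chi u$ and using (5) then yields
$$s^{2-d}\sum\chi_ia_i(u,u)\longrightarrow\int\Phi\chi U-\int U\,\Sigma\cdot\nabla\chi=\int\chi\,\Sigma\cdot\nabla U .$$
For $\chi\ge0$, (4) bounds the left side below by $c_1\int\chi(|\bar\sigma|^2+|\nabla\tilde u|^2)-o(1)$, where $c_1=c_1(d,\Lambda)>0$. Weak lower semicontinuity gives
$$\Sigma\cdot\nabla U\ge c_1(|\Sigma|^2+|\nabla U|^2)\quad\text{a.e.}$$
Where $P=\nabla U$ vanishes, so does $\Sigma$, and we set $\mathsf M=I$. Elsewhere set
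$$\mathsf M=I-\frac{PP^\top}{|P|^2}+\frac{\Sigma\Sigma^\top}{\Sigma\cdot P}.$$
This matrix is positive definite, and $\mathsf MP=\Sigma$. The pair $(P,\Sigma)/|P|$ ranges over a compact set determined by $c_1$, so the ellipticity bounds are uniform.

*Step 3: uniform convergence.* For a node $o$, put
$$E(t)=\min_{z\in\mathbb R}\Big(t^{-d}\sum_{B_t(o)}|u_i-z|^2\Big)^{1/2}.$$
There are $\tau\in(0,1/4)$ and $s_0,\delta_0>0$ such that, for $t\ge s_0$, every $(t,\delta_0)$-solution in $B_t(o)$ with $|\phi|\le\delta_0$ and $E(t)\le1$ satisfies $E(\tau t)\le1/2$. Indeed, take a sequence with $t\to\infty$ and $\delta_0\to0$, and subtract the minimizing constants. Steps 1 and 2 and (R1) give $\limsup E(\tau t)\le C\tau^\alpha$. So it suffices to fix $\tau$ with $C\tau^\alpha<1/2$.

Return to the given sequence, and let $o/s$ range over a compact subset of $B_1$. Put $t_m=\tau^m\delta's$ with $\delta'$ small and fixed. Choose $T\ge1$, independent of $n$ and $o$, with $E(t_0)\le T$.

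Since $2\tau<1$, the function $2^mu/T$ is a $(t_m,\delta_0)$-solution in $B_{t_m}(o)$. Its source $2^m(t_m/s)^2\phi/T$ is at most $\delta_0$ in modulus. By induction, $E(t_m)\le T2^{-m}$ up to the first $m$ with $t_m<s_0$. Telescoping the averages over these balls gives, on compact subsets,
$$|u_i-u_j|=O\big(((1+|i-j|)/s)^{\alpha'}\big),\qquad \tau^{\alpha'}=\tfrac12 .$$
Hence $U$ is continuous and the convergence is locally uniform. □

**Lemma 2.3.** *There are $R\ge3\Lambda$ and $\epsilon\in(0,1)$ with the following property. Let $\mathcal M$ be $\mathcal L$ or $\mathcal L^\top$, and let $w>0$ be periodic with $|\mathcal Mw|\le\epsilon w$. Then:*

*(a) $w_j\le(1+\eta)w_i$ whenever $|i-j|\le R$;*

*(b) there is no node $o$ such that both $w\ge(1-1/R)w_o$ and $\mathcal Mw\ge\epsilon w_o/50$ hold throughout $B_R(o)$.*

*Proof.* We first find $\theta\in(0,1)$ such that (a) holds whenever $R\ge1/\theta$, $\epsilon=\theta R^{-2}$ and $h\le R^{-2}$. Suppose that there are counterexamples with $\theta\to0$.

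By periodicity, $\max_{|i-j|\le R}(w_j+t)/(w_i+t)$ is continuous in $t\ge0$ and tends to $1$ as $t\to\infty$. Choose $t$ so that it equals $1+\eta$, and translate so that the maximum is attained with $i=0$. The function $u=(w+t)/(w_0+t)$ then satisfies $0<u_j\le2^{C(1+|j|/R)}$.

Fix $S>4$ and put $s=SR$. In $B_s$, the function $u$ is an $(s,O(1/R))$-solution with source $s^2\mathcal Mw/(w_0+t)=O(\theta)$. For $\mathcal M=\mathcal L$ this follows from $|\langle\mathcal Bw,v\rangle|\le\Lambda h\sum|v_i|Dw_i$. For $\mathcal M=\mathcal L^\top$, use the transposed forms, which also satisfy (E2), and $|\langle\mathcal Bv,w\rangle|\le\Lambda h\sum w_iDv_i$.

Lemma 2.2 gives a nonnegative solution $U$ of a homogeneous equation, with $U(0)=1$ and $U(\xi)=1+\eta$ for some $|\xi|\le1/S$. For large $S$ this contradicts (R1).

Now fix $\theta$, and suppose that (b) fails along a sequence with $R\to\infty$, $\epsilon=\theta R^{-2}$ and $h\le R^{-2}$. Apply Lemma 2.2 to $w/w_o$, centred at $o$, with $s=R$. The sources lie in $[\theta/50,2\theta]$. The limit satisfies $U\ge1=U(0)$, and $\Phi$ has a positive lower bound. This contradicts (R2). Hence a sufficiently large fixed $R$ works. □

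Call a positive periodic function $\rho$ *$\gamma$-flat* if $\rho_j\le\exp(\gamma|i-j|)\rho_i$ for all nodes $i,j$.

**Lemma 2.4.** *Let $V\not\equiv0$ be periodic, with $0\le V\le\epsilon/4$.*

*(a) The operator $\mathcal L+V$ is invertible on periodic functions. If $\rho$ is $R^{-2}$-flat and $(\mathcal L^\top+V)w=\rho$, then $\rho<\epsilon w$. In particular, Lemmas 2.3 and 2.1 apply to $w$.*

*(b) If $d\le2$, there is $\epsilon_1\in(0,\epsilon/4]$ such that $V\le\epsilon_1$ implies $(\mathcal L+V)^{-1}\ge0$ entrywise.*

*Proof.* (a) For $0\le t\le1$, let $\mathcal L_t$ be the operator with $\mathcal B$ replaced by $t\mathcal B$. Put
$$V_t=tV+(1-t)\epsilon/4,\qquad \rho_t=t\rho+1-t .$$
Call a periodic solution of $(\mathcal L_t^\top+V_t)w=\rho_t$ *admissible* if $\rho_t\le\epsilon w$. An admissible solution is positive and satisfies $|\mathcal L_t^\top w|\le\epsilon w$.

The inequality $\rho_t\le\epsilon w$ is then strict. Suppose that equality held at $o$. Since $R\ge9$, flatness and Lemma 2.3(a) would give, on $B_R(o)$,
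$$w\ge\rho_t/\epsilon\ge(1-1/R)w_o,\qquad \mathcal L_t^\top w\ge\epsilon w_o\big(\tfrac89-\tfrac5{16}\big).$$
This contradicts Lemma 2.3(b).

The admissible solutions are therefore open and closed in the affine space of all solutions. If one exists, all solutions are positive, so this affine space is a single point and the operator is invertible. Consequently the set of $t$ that have an admissible solution is open in $[0,1]$. It contains $0$, where $w=4/\epsilon$.

This set is also closed. Indeed, $\mathcal L_t1=0$ and $V_t\ge V$ give $\langle V,w\rangle\le\langle\rho_t,1\rangle$. This bounds $w$ at one node, uniformly in $t$, and Lemma 2.3(a) then bounds it on a whole period. Thus $t=1$ belongs to the set.

(b) Let $y\ge0$ be periodic, and put $w^t=(\mathcal L^\top+V)^{-1}(1+ty)$. By (a), the inequality $1+ty<\epsilon w^t$ holds at $t=0$. Suppose that it first fails at some $t>0$, with equality at a node $o$.

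Then $w=w^t$ is positive and $|\mathcal L^\top w|\le\epsilon w$, so (7) applies. Moreover, $\mathcal L^\top w/w\ge-\epsilon_1$ everywhere, and this ratio is at least $\epsilon-\epsilon_1$ at $o$. Take
$$\chi_i=\big[1-\log(1+|i-o|)/\log T\big]_+ .$$
For $d\le2$ we have $\sum(D\chi_i)^2\le C/\log T$ and $\sum\chi_i^2\le CT^2$. Hence (7) gives
$$\epsilon\le C/\log T+C(\epsilon_1+h)T^2 .$$
This is false if we choose $T$ large and then $\epsilon_1$ and $h_1$ small. Thus $w^t>0$ for all $t\ge0$. Dividing by $t$ and letting $t\to\infty$ gives $(\mathcal L^\top+V)^{-1}y\ge0$. □

**Lemma 2.5.** *There is $C_1\ge1$ with the following property. Let $0\le\mu\le\epsilon/16$, and let $\omega$ be $\frac14R^{-2}$-flat with $\mathcal L(\omega^2)\ge-2\mu\omega^2$. Let $u$ be periodic, put $K=\{i:|u_i|\le\omega_i\}$, and suppose that*
$$u_i(\mathcal Lu+\mu u)_i\le0\qquad\text{for }i\notin K .$$
*If $\mu>0$ or $K\ne\emptyset$, then $|u|\le C_1\omega$.*

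*Proof.* Fix a node $o$. Let $w$ be given by Lemma 2.4(a), with
$$V=\tfrac\epsilon8\mathbf 1_K+2\mu,\qquad \rho_i=\exp\big(-R^{-2}\operatorname{dist}(i,o+L\mathbb Z^d)\big).$$
By (6),
$$u_o^2\le\langle\rho,u^2\rangle=\langle w,(\mathcal L+V)u^2\rangle\le2\langle\mathcal Lu+\mu u,wu\rangle-c_0\sum w_i(Du_i)^2+\frac\epsilon8\sum_Kw_i\omega_i^2 .$$
In the first term on the right, discard the nonpositive contributions from outside $K$. By (4) and Young's inequality, the remaining contributions are at most $c_0\sum w_i(Du_i)^2+C\sum_Kw_i\omega_i^2$. Thus $u_o^2\le C\sum_Kw_i\omega_i^2$. Finally,
$$\frac\epsilon8\sum_Kw_i\omega_i^2\le\langle w,(\mathcal L+V)\omega^2\rangle=\langle\rho,\omega^2\rangle\le C\omega_o^2,$$
where the last step uses the flatness of $\omega$. □

We can now prove solvability and reduce the error to the multiplier.

**Proposition 1.** *Assume (E) and $h\le h_1$. Problems 1 and 2 have unique solutions for all $\lambda,k>0$. Moreover,*
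$$\|x^*-x_\lambda\|_\infty\le C_1\Big(\frac{\|r\|_\infty}{\lambda}\Big)^k,\qquad \liminf_{\lambda\to\infty}\lambda^k\|x^*-x_\lambda\|_\infty\ge\|r\|_\infty^k. \tag{9}$$

*Proof.* Apply Lemma 2.5 with $\mu=0$ and constant $\omega$. The set $K$ contains the exterior nodes, and $c\ge0$. Hence, for $e\in\mathbb R^N$ and $\delta>0$,
$$\big(e_i(Ae)_i\le0\ \text{ whenever }|e_i|>\delta\big)\ \Longrightarrow\ \|e\|_\infty\le C_1\delta. \tag{10}$$
Letting $\delta\downarrow0$ extends this to $\delta=0$. The difference of two solutions of either problem satisfies the premise with $\delta=0$, which proves uniqueness. Brouwer's theorem, applied to $x\mapsto\operatorname{proj}_{[f,g]}(x-Ax+b)$, gives the existence of $x^*$.

Suppose that $x_\lambda$ exists. Put $e=x_\lambda-x^*$ and $\delta=(\|r\|_\infty/\lambda)^k$. If $e_i>\delta$, the lower penalty vanishes at $i$, so
$$(Ae)_i=-\lambda[(x_\lambda-g)_i]_+^{1/k}-r_i .$$
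This is nonpositive when $r_i\ge0$. When $r_i<0$, (1) shows that it equals $|r_i|-\lambda e_i^{1/k}\le0$. The case $e_i<-\delta$ is symmetric. So (10) gives the upper bound in (9).

The map $x\mapsto Ax-\lambda[x-f]_-^{1/k}+\lambda[x-g]_+^{1/k}$ is continuous and injective. The bound just proved, together with $f\le x^*\le g$, shows that preimages of bounded sets are bounded. Its image is therefore closed, and it is open by invariance of domain. Hence the map is onto, and $x_\lambda$ exists.

Finally,
$$|(Ax_\lambda-b)_i|=\lambda\operatorname{dist}\big((x_\lambda)_i,[f_i,g_i]\big)^{1/k}\le\lambda|e_i|^{1/k}.$$
Since $Ax_\lambda-b\to r$, the lower bound follows. □

## 3. Convergence analysis

By (9), a mesh-independent rate $\lambda^{-k}$ is equivalent to a mesh-independent bound on $r$. We first bound $r$ in terms of the data, and then treat the boundary.

### 3.1. Estimate of the multiplier

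**Theorem 3.1.** *There are $\gamma,C_2,h_1>0$, depending only on $d$ and $\Lambda$, with the following property. Assume (E) and $h\le h_1$, and let $\omega$ be $\gamma$-flat. Suppose that one of the following conditions holds on $X$:*

*(i) $f=\max_qf^q$ and $g=\min_qg^q$ for finite families of vectors satisfying $|\mathcal Af^q-b|\le\omega$ and $|\mathcal Ag^q-b|\le\omega$;*

*(ii) $d\le2$, $\mathcal Af-b\le\omega$ and $\mathcal Ag-b\ge-\omega$.*

*Then $|Ax^*-b|\le C_2\,\omega$ on $\Omega$.*

In particular, families with one member give, in every dimension,
$$|r_i|\le C_2\max_{j\in X}\ \exp(-\gamma|i-j|)\big(|\mathcal Af-b|_j+|\mathcal Ag-b|_j\big).$$

The proof compares $x^*$ with the solution of an auxiliary linear penalty problem. Its penalty is weak enough for Lemmas 2.3 and 2.4 to apply. In physical units it is still a fixed multiple of $h^{-2}$, so no power of $h$ is lost in the comparison.

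*Proof.* Define $r=\mathcal Ax^*-b$ on all of $X$. Conditions (1) remain true at the exterior nodes, because $f=x^*=g=0$ there. Multiply $b$, $r$ and $\omega$ by $h^2$ without changing notation. This replaces $\mathcal A$ by $\mathcal L+c$.

Set $\nu=\epsilon/8$ in case (i) and $\nu=\epsilon_1/2$ in case (ii). Put $\mu=\nu/(16C_1)$, and decrease $h_1$ so that $c\le\nu/16$. By (4), we can choose $\gamma\le R^{-2}/4$ so small that every $\gamma$-flat function satisfies
$$|\mathcal L\omega|\le\frac\nu{32}\omega,\qquad|\mathcal L(\omega^2)|\le2\mu\omega^2. \tag{11}$$

*Step 1: the auxiliary problem.* Let
$$p(z)=z-\operatorname{proj}_{[f,g]}z=[z-g]_+-[z-f]_- .$$
There is a periodic $z$ such that
$$(\mathcal L+c)z-b+\nu p(z)+\mu(z-x^*)=0\quad\text{on }X. \tag{12}$$
Indeed, $\mathcal L+c+\nu+\mu$ is invertible by Lemma 2.4(a), and the projection has bounded range, so Brouwer's theorem applies. With $e=z-x^*$ and $p=p(z)$, equation (12) becomes
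$$(\mathcal L+c+\mu)e=-\nu p-r. \tag{13}$$

Suppose that $e_i>|p_i|$. Then $z_i>f_i$, so $p_i\ge0$. Also $r_i\ge0$, since otherwise $x_i^*=g_i$ and $p_i=e_i$. Thus the right side of (13) is nonpositive at $i$. Together with the symmetric case, this shows that $e_i(\mathcal Le+\mu e)_i\le0$ whenever $|e_i|>|p_i|$.

Put $m=\max\{16/\nu,\ \max_i|p_i|/\omega_i\}$. Lemma 2.5 gives
$$|p|\le m\omega,\qquad|e|\le C_1m\omega. \tag{14}$$
If $m=16/\nu$, then (13), (14) and flatness give $|r|\le C_2\omega$, as required.

It remains to exclude $m>16/\nu$. In that case $|p_o|=m\omega_o$ at some node $o$. After changing signs and interchanging the obstacles if necessary, we have
$$z\ge f-m\omega,\qquad z_o=f_o-m\omega_o. \tag{15}$$

*Step 2: case (i).* Choose $q$ with $f^q_o=f_o$, and put
$$v=z-f^q,\qquad w=v+2m\omega .$$
Since $f^q\le f$, (15) gives $w\ge m\omega$, $w_o=m\omega_o$ and $|v|\le w$. By (12),
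$$\mathcal Lw=-\nu p+Z,\qquad Z=\big(b-(\mathcal L+c)f^q\big)-\mu e-cv+2m\mathcal L\omega .$$
Each of the four terms of $Z$ is at most $\nu w/16$ in modulus. This follows respectively from $m>16/\nu$, from (14), from the bound on $c$, and from (11). Hence $|\mathcal Lw|\le\frac54\nu w\le\epsilon w$.

On $B_R(o)$, flatness and Lemma 2.3(a) now give
$$(1-1/R)w_o\le m\omega\le w\le\tfrac54w_o .$$
Therefore, on this ball,
$$f-z\ge f^q-z=2m\omega-w\ge\big(\tfrac{16}9-\tfrac54\big)w_o>\tfrac12w_o .$$
So $-p\ge w_o/2$ there, and
$$\mathcal Lw\ge\nu\big(\tfrac12-\tfrac5{16}\big)w_o=\tfrac3{128}\epsilon w_o>\tfrac1{50}\epsilon w_o .$$
This contradicts Lemma 2.3(b).

*Step 3: case (ii).* Put $y=f-m\omega/2$, so that $p(y)=-m\omega/2$. Each component of $p$ is nondecreasing and $1$-Lipschitz, and has slope one below $f$. Hence $p(z)-p(y)=\vartheta(z-y)$ for a periodic function $\vartheta$ with $0<\vartheta\le1$.

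The potential $V=c+\nu\vartheta$ satisfies $0<V\le\epsilon_1$. By (11), (12) and (14),
$$(\mathcal L+V)(z-y)=\big(b-(\mathcal L+c)f\big)-\mu e+\frac m2(\mathcal L+c+\nu)\omega\ge\Big(-\frac1{16}-\frac1{16}+\frac{31}{64}\Big)\nu m\omega>0 .$$
Lemma 2.4(b) gives $z\ge y$, which contradicts (15). □

### 3.2. Rate of convergence

Let $\Gamma=h^{-1}\partial G$ and $\Omega^\circ=\{i\in\Omega:\operatorname{dist}(i,\Gamma)>2\Lambda\}$. The residual conditions below are imposed only on $\Omega^\circ$, where the stencil does not reach the boundary.

**Theorem 3.2.** *Assume (E), and let $F\ge1$. Suppose that $\|b\|_\infty,\|f\|_\infty,\|g\|_\infty\le F$ and that, for $i\in\Omega$,*
$$f_i\le-1/F,\quad g_i\ge1/F\qquad\text{whenever }\operatorname{dist}(hi,\partial G)\le1/F. \tag{16}$$
*Suppose also that one of the following holds:*

**(D1)** *$f=\max_qf^q$ and $g=\min_qg^q$ for finite families, of any size, with $|f^q|,|g^q|\le F$ on $\Omega$ and $|Af^q|,|Ag^q|\le F$ on $\Omega^\circ$;*

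**(D2)** *$d\le2$, and $Af\le F$ and $Ag\ge-F$ on $\Omega^\circ$.*

*Then there are $h_0,M>0$, depending only on $d,\Lambda,G,F$, such that for $h\le h_0$ we have $\|Ax^*-b\|_\infty\le M$ and*
$$\|x^*-x_\lambda\|_\infty\le C_1\Big(\frac M\lambda\Big)^k\qquad\text{for all }\lambda>0,\ k>0. \tag{17}$$
*Here $C_1$ depends only on $d$ and $\Lambda$. The exponent $k$ cannot be improved for any such problem with $Ax^*\ne b$.*

*Proof.* By Proposition 1, it suffices to bound $r$. Constants may now depend on $G$ and $F$. Put $\ell=\log^2(1/h)$, and take $h$ small.

*Step 1: nodes away from the boundary.* At nodes within distance $2\Lambda$ of $\Gamma+L\mathbb Z^d$, the residuals in Theorem 3.1 are $O(h^{-2})$. At the remaining exterior nodes they vanish. On $\Omega^\circ$ they are controlled by (D1) or (D2). So Theorem 3.1 applies with the $\gamma$-flat function
$$\omega_i=C\big(1+h^{-2}\exp(-\gamma\operatorname{dist}(i,\Gamma+L\mathbb Z^d))\big).$$
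It gives
$$|r_i|\le C\qquad\text{for }i\in\Omega\text{ with }\operatorname{dist}(i,\Gamma)\ge\ell. \tag{18}$$
We will show that $r$ vanishes at the other nodes of $\Omega$.

*Step 2: decay at the boundary.* Write $u=x^*$, so that $|u|\le F$. By (1) and (16), $u_ir_i\le0$ at the nodes of $\Omega$ within distance $1/(Fh)$ of $\Gamma$. Since $u$ vanishes at the exterior nodes,
$$u_i(\mathcal Lu)_i\le Fh^2|u_i|\qquad\text{if }\operatorname{dist}(i,\Gamma)<1/(Fh). \tag{19}$$
At the nodes in (18) we also have $|\mathcal Lu|\le Ch^2$.

For $\xi\in\Gamma$, put $H(s)=\big(s^{-d}\sum_{B_s(\xi)}u_i^2\big)^{1/2}$. We claim that there are $\tau\in(0,1/4)$ and $0<\delta<\min\{\tau/2,1/F\}$, depending only on $d,\Lambda,G,F$, such that
$$H(\tau s)\le\tfrac12\big(H(s)+sh\big)\qquad\text{for }\ell/\delta\le s\le\delta/h. \tag{20}$$

Fix $\tau$, to be chosen below, and suppose that (20) fails along a sequence of problems with $\delta\to0$. Then $s\to\infty$, $sh\to0$ and $\ell/s\to0$. Translate $\xi$ to $0$, and put $v=u/(H(s)+sh)$. For a cutoff $\zeta$ as in the proof of Lemma 2.2, (19) gives
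$$a(v,\zeta^2v)\le F(sh)s^{-2}\sum\zeta_i^2|v_i|+\Lambda h\sum\zeta_i^2|v_i|Dv_i .$$
Step 1 of that proof used (8) only for an upper bound of this kind. Hence a subsequence of $\bar v$ converges in $L^2_{\rm loc}(B_1)$ to some $U\in H^1_{\rm loc}(B_1)$ with $\|U\|_{L^2(B_1)}\le C$. The fluxes converge weakly.

Along a further subsequence, the rescaled boundaries are graphs in one fixed chart of $\partial G$. By the Arzelà–Ascoli theorem, we may assume that they converge uniformly to a Lipschitz graph through $0$. The function $U$ vanishes on its exterior side.

Consider a compact subset of the interior side. Since $\ell/s\to0$, we eventually have $s^2|\mathcal Lv|\le Csh\to0$ at the corresponding nodes. Step 2 of Lemma 2.2 applies to test functions supported there. It gives $\operatorname{div}(\mathsf M\nabla U)=0$ on the interior side. By (R3),
$$\limsup\frac{H(\tau s)}{H(s)+sh}\le C\tau^\alpha,$$
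with $C$ and $\alpha$ independent of $\tau$ and of the sequence. Choosing $C\tau^\alpha<1/2$ gives a contradiction and proves (20).

*Step 3: no contact near the boundary.* Iterating (20) from $s=\delta/h$ gives $H(\tau^m\delta/h)\le C2^{-m}$. Stop at the first radius $s<\ell/\delta$. Then $s\ge\tau\ell/\delta>2\ell$. With $\tau^{\alpha'}=1/2$, every node with $|i-\xi|\le\ell$ satisfies
$$|u_i|\le s^{d/2}H(s)\le C\ell^{d/2}(\ell h)^{\alpha'} .$$
The right side is less than $1/F$ for small $h$. By (16), $f_i<x_i^*<g_i$ at every node of $\Omega$ within distance $\ell$ of $\Gamma$, so $r_i=0$ there. Together with (18), this proves the theorem. □

**Remark 1.** For the matrices of [15], whether or not they satisfy (E), the corresponding estimate is elementary. Let $e$ and $\delta$ be as in the proof of Proposition 1, and put $J=\{i:e_i>\delta\}$. The off-diagonal entries of $A$ are nonpositive and its row sums are nonnegative, so
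$$A_{JJ}(e-\delta\mathbf 1)_J\le(Ae)_J\le0 .$$
Since $A_{JJ}^{-1}\ge0$, the set $J$ is empty. By symmetry and (3),
$$\|x^*-x_\lambda\|_\infty\le\lambda^{-k}\max\big\{\|[Af-b]_+\|_\infty,\ \|[Ag-b]_-\|_\infty\big\}^k .$$
Thus one-sided residual bounds suffice for these matrices in every dimension.

## 4. Examples

The first example identifies schemes and obstacles covered by Theorem 3.2.

**Example 1.** *Finite differences.* The grid $\mathbb Z^d$ satisfies (E1) after a fixed change of length unit. Let $\mathsf K$ be a bounded, uniformly elliptic diffusion matrix. Let $\nabla^\varsigma$, $\varsigma\in\{+,-\}^d$, be the one-sided difference gradients. The forms
$$a_i(u,v)=2^{-d}\sum_\varsigma\mathsf K(hi)\nabla^\varsigma u_i\cdot\nabla^\varsigma v_i$$
satisfy (E2). For constant $\mathsf K$ they give the usual central stencil for mixed derivatives, and no diagonal dominance of $\mathsf K$ is needed.

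The central Laplacian of order $2n$ also satisfies (E2). If $\Delta_m$ is the second difference in direction $m$, this operator is
$$\sum_{m=1}^d\sum_{j=1}^n\frac{2((j-1)!)^2}{(2j)!}(-\Delta_m)^j .$$
Its quadratic form is a sum of squares that includes the first differences. Central or upwind differences for a bounded drift satisfy (E3), as does a bounded nonnegative diagonal reaction term.

*Finite elements.* Take Lagrange elements of any fixed degree on conforming quasi-uniform simplicial meshes of a Lipschitz polyhedron, with element diameters at most $h$. Impose the constraints at the nodes. After rescaling, assign each simplex $T$ to one of its vertices $i$, and include $\int_T\mathsf K\nabla u\cdot\nabla v$ in $a_i$.

Repeat the mesh periodically, and add separated exterior nodes so that (E1) holds. For every pair of boundary or exterior nodes with $|i-j|\le5$, add $(u_j-u_i)(v_j-v_i)$ to $a_i$. The rows indexed by $\Omega$ do not change.

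To check the last condition in (E2), follow the segment between two nodes at distance at most $3$. If it stays in the mesh, it meets boundedly many simplices. Otherwise each interior endpoint is connected through boundedly many simplices to a boundary node within distance $1$ of the segment. One added term then completes the connection.

Thus (E) holds, with $A$ equal to $h^{-d}$ times the stiffness matrix. A Galerkin term for a bounded drift and a bounded nonnegative diagonal reaction term may be included.

*Obstacles.* If $\mathsf K$ is Lipschitz, these schemes map the nodal values of a quadratic polynomial with bounded coefficients to a vector that is bounded on $\Omega^\circ$. For differences this follows from Taylor's formula. For elements it follows from integration by parts and the $O(h)$ interpolation error in the gradient.

Now let $f$ and $-g$ be the nodal values of fixed semiconvex functions on $\mathbb R^d$. Their supporting paraboloids at the nodes give families satisfying (D1). So obstacles with kinks are allowed, although a non-monotone stencil can produce residuals of order $1/h$ and of both signs at a kink.

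The next example shows that the restriction $d\le2$ in (D2) is sharp.

**Example 2.** Let $d\ge3$ and $G=(-1,1)^d$, and use the grid $\mathbb Z^d$. Write $\Delta=\sum_m\Delta_m$ and
$$Q=\Delta(4+\Delta_1),\qquad \mathcal L=-\Delta+TQ^2,\qquad c=0 .$$
For fixed $T>0$, this is a symmetric, second-order consistent scheme for the negative Laplacian. It satisfies (E), since it adds $T(Qu)_i(Qv)_i$ to the standard local form. Its symbol is
$$\hat a(\theta)=S(\theta)+16T\,S(\theta)^2\cos^4(\theta_1/2),\qquad S(\theta)=4\sum_m\sin^2(\theta_m/2).$$
Since $d\ge3$, the function $1/\hat a$ is integrable. The Green function
$$\mathcal G_i=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\frac{\cos(i\cdot\theta)}{\hat a(\theta)}\,d\theta$$
satisfies $\mathcal L\mathcal G=\mathbf 1_{\{0\}}$, and it tends to zero at infinity.

Let $o=(1,0,\dots,0)$. The positive part of the integral for $\mathcal G_o$ comes from $|\theta_1|<\pi/2$. It is at most
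$$C\int_{[-\pi,\pi]^d}\frac{d\theta}{|\theta|^2+T|\theta|^4}\le CT^{-1/2}.$$
On the strip $\pi-|\theta_1|\le T^{-1/4}$, the symbol is bounded independently of $T$. This strip contributes at most $-C^{-1}T^{-1/4}$. We may therefore fix $T$ so that $\mathcal G_o=-2\kappa<0$.

Take $b=0$, $f=-\mathcal G-\kappa$ and $g=\mathcal G_0+1$. These data are uniformly bounded, and they satisfy (16) with a fixed $F$ for all small $h$. On $\Omega^\circ$ we have $Af\le0$ and $Ag=0$. So all hypotheses of the (D2) case hold except $d\le2$.

Extend $x_\lambda$ by zero to $\mathbb Z^d$. Testing Problem 2 with $x_\lambda$ gives
$$h^{-2}a(x_\lambda,x_\lambda)\le\lambda\sum_{f_i>0}f_i^{1+1/k}\le C_k\lambda,$$
because $\{f>0\}$ lies in a fixed finite set. The Cauchy–Schwarz inequality in Fourier variables gives $\|x_\lambda\|_\infty^2\le\mathcal G_0\,a(x_\lambda,x_\lambda)$. Hence $\|x_\lambda\|_\infty\to0$ as $h\to0$. On the other hand, $x^*_o\ge f_o=\kappa$. Therefore
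$$\liminf_{h\to0}\|x^*-x_\lambda\|_\infty\ge\kappa\qquad\text{for every }\lambda,k>0 .$$
The penalty method does not converge uniformly in the mesh at any rate.

The last example shows that (16) cannot be omitted within the class (E).

**Example 3.** Let $G=(0,1)$, $X=\mathbb Z$ and $h=1/n$. To the form of the three-point Laplacian add, once per period, the term $2(u_1+u_2-2u_0)(v_1+v_2-2v_0)$. Then (E) holds, and the first two rows become
$$h^2(Ax)_1=4x_1+x_2,\qquad h^2(Ax)_2=x_1+4x_2-x_3 .$$
Take $f=0$, $g=1$ and $b=1$. Both (D1) and (D2) hold.

Set $x_1=0$, and solve rows $2,\dots,n-1$ of $Ax=b$. This subsystem has an M-matrix, and comparison with parabolas gives $0<x_i\le1/8$ and $x_3\ge h^2(n-3)/2$. Hence
$$x_2=\frac{h^2+x_3}4\ge\frac{h^2(n-1)}8,\qquad (Ax-b)_1\ge\frac{n-9}8 .$$
For $n>9$ this vector satisfies (1), so it is $x^*$. Thus $\|r\|_\infty\to\infty$, and by (9) no estimate (17) holds with mesh-independent constants.

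## 5. Conclusions

For locally coercive elliptic schemes on fine quasi-uniform meshes, the rate $\lambda^{-k}$ of [15] holds without the M-matrix hypothesis. Under the data conditions of Theorem 3.2, its constants are independent of the mesh size and of the power. The proof rests on a pointwise bound for the multiplier. The one-sided form of this bound holds throughout the class (E) exactly in dimensions one and two. The constants come from compactness arguments and are not explicit. Graded meshes and degenerate diffusion are not covered.

## References

[1] M. Avellaneda and F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.*, **40** (1987), 803–847.

[2] L. Diening, T. Scharle and E. Süli, Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations, arXiv:2004.09341.

[3] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

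[4] E. R. Jakobsen, On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations, arXiv:math/0409389.

[5] H. Lewy and G. Stampacchia, On the smoothness of superharmonics which solve a minimum problem, *J. Analyse Math.*, **23** (1970), 227–236.

[6] D. Leykekhman and B. Li, Weak discrete maximum principle of finite element methods in convex polyhedra, *Math. Comp.*, **90** (2021), 1–18.

[7] D. Leykekhman and M. Pruitt, On the positivity of discrete harmonic functions and the discrete Harnack inequality for piecewise linear finite elements, *Math. Comp.*, **86** (2017), 1127–1145.

[8] V. Maz'ya, The Wiener test for higher order elliptic equations, *Duke Math. J.*, **115** (2002), 479–512.

[9] F. Murat, Compacité par compensation, *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, **5** (1978), 489–507.

[10] C. Reisinger and Y. Zhang, A penalty scheme and policy iteration for nonlocal HJB variational inequalities with monotone drivers, arXiv:1805.06255.

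[11] A. H. Schatz, A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I, *Math. Comp.*, **34** (1980), 77–91.

[12] S. Wang and X. Yang, A power penalty method for a bounded nonlinear complementarity problem, *Optimization*, **64** (2015), 2377–2394.

[13] S. Wang, X. Q. Yang and K. L. Teo, Power penalty method for a linear complementarity problem arising from American option valuation, *J. Optim. Theory Appl.*, **129** (2006), 227–254.

[14] J. H. Witte and C. Reisinger, Penalty methods for the solution of discrete HJB equations: continuous control and obstacle problems, arXiv:1105.5954.

[15] K. Zhang, X. Yang and S. Wang, Solution method for discrete double obstacle problems based on a power penalty approach, *J. Ind. Manag. Optim.*, **18** (2022), 1261–1274.

[16] Y. Y. Zhou, S. Wang and X. Q. Yang, A penalty approximation method for a semilinear parabolic double obstacle problem, *J. Global Optim.*, **60** (2014), 531–550.
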